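# NESTED SUBSPACES AND VARIABLE METRIC METHODS FOR EXTENDED CONIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Lukšan proved that his variable metric methods with perfect line searches generate conjugate directions on an extended conic function in the regular case, that is, when the first $n-1$ gradients are not parallel to the gradient of the linear part and the $n$-th is nonzero. This note gives a short self-contained proof of the whole theorem, and of termination after $n$ steps. The column space of one explicit matrix never grows, and each step that is followed by an update is orthogonal to the next column space. These two facts replace both the simultaneous induction and the conjugate direction lemma. The same device proves Lukšan's theorem on quasi-Newton methods without projections, again in the regular case.

## 1. INTRODUCTION

An extended conic function on $R_n$ is a function

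$$F(x)=\varphi(\tilde F(x),\,l(x)),\tag{1.1}$$

where $\tilde F$ is quadratic with positive definite Hessian matrix $G$, $l$ is linear with gradient $c\neq0$, and $\varphi$ is differentiable. We write $\sigma(x)$ and $\tau(x)$ for the derivatives $\partial\varphi/\partial\tilde F$ and $\partial\varphi/\partial l$ at $(\tilde F(x),l(x))$. It is required that $\sigma(x)>0$ everywhere.

Lukšan [7] studied these functions as a generalization of conic functions [2] and adapted Broyden's class of methods [1] to them. His main result is [7, Theorem 2.1]. Its proof follows the classical pattern for quadratic functions [3], [1]. Three families of relations, each indexed by pairs of iterations, are derived from one another:

- the directions are conjugate;
- earlier secant equations remain valid;
- the gradient is orthogonal to earlier directions.

The third family comes from a lemma whose proof is in [8], and the last direction is treated as a separate case. Restricting $F$ to a hyperplane $l=\text{const}$ and quoting the quadratic theory would only move this induction into the quoted result.

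In the proof below, none of the three families is used to obtain another. All are read off from two observations about a single iteration, and the only induction left is the chaining of inclusions between subspaces.

Decreasing subspaces have been used for other algorithms. O'Leary [9] used them to explain the termination of Broyden's nonsymmetric method. The closest argument I know is that of Vavasis [12, Theorem 1]. For a different secant method on a quadratic function, he shows that each of a sequence of Krylov spaces lies in the preceding one and is orthogonal to the preceding direction. Arguments with subspaces on which the updated matrix is already exact go back, as I recall, to Powell [10], [11]. A recent example is Ji [4, Proposition 2.1], where the necessary orthogonality of the steps is a hypothesis. The contribution here is the choice of the space (2.7), for which the orthogonality is just a restatement of the conditions defining the method.

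Section 2 proves the main theorem. Section 3 proves its companion [7, Theorem 3.1]. In both sections we also obtain a point with zero gradient. Under the standing assumption of [7], that the only critical point of $F$ is its minimizer, this point minimizes $F$. Throughout, "parallel" means linearly dependent, and "conjugate" refers to $G$.

## 2. VARIABLE METRIC METHODS WITH PERFECT LINE SEARCHES

The gradients $g$ of $F$ and $\tilde g$ of $\tilde F$ are related by the chain rule:

$$g=\sigma\tilde g+\tau c.\tag{2.1}$$

The iteration is $x_{i+1}=x_i+\alpha_is_i$, and a subscript $i$ on $g,\tilde g,\sigma$ denotes evaluation at $x_i$. Put

$$d_i=x_{i+1}-x_i=\alpha_is_i,\qquad y_i=\tilde g_{i+1}-\tilde g_i=Gd_i.\tag{2.2}$$

In this section the line searches are perfect, which means that

$$s_i^Tg_{i+1}=0,\qquad 1\le i\le n.\tag{2.3}$$

**Theorem 2.1** (Lukšan [7]). *Let $F$ be an extended conic function, let (2.3) hold, and let*

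$$s_i=-\frac1{\sigma_i}\Big(H_i-\frac{H_icc^TH_i}{c^TH_ic}\Big)g_i,\qquad 1\le i<n,\tag{2.4}$$

*and $s_n=-H_ng_n/\sigma_n$. Here $H_1$ is any symmetric positive definite matrix, and for $1\le i<n$*

$$H_{i+1}=H_i+U_iA_iU_i^T,\qquad U_i=[\,d_i,\ H_iy_i\,],\tag{2.5}$$

*with any symmetric $2\times2$ matrix $A_i$ for which $H_{i+1}$ is positive definite and*

$$H_{i+1}y_i=d_i.\tag{2.6}$$

*Assume the regular case: $g_i$ is not parallel to $c$ for $1\le i<n$, and $g_n\ne0$. Then $s_1,\dots,s_n$ are nonzero and mutually conjugate, and $d_i^Tc=0$ and $H_ny_i=d_i$ for $1\le i<n$. Furthermore, $g_{n+1}=0$.*

**Proof.** For $1\le i\le n$ put $E_i=GH_i-I$ and

$$L_i=\text{the column space of }[\,c,\ g_i,\ E_i\,].\tag{2.7}$$

By (2.1), replacing $g_i$ with $\tilde g_i$ gives the same space.

(a) *$L_{i+1}\subset L_i$ for $i<n$.* For every $i\le n$, the matrix $GH_i=I+E_i$ maps $L_i$ into itself, because $L_i$ contains the range of $E_i$. Since $d_i$ is a combination of $H_ig_i$ and $H_ic$, the space $L_i$ contains $Gd_i=y_i$, and hence also $GH_iy_i$. For $i<n$ these are the two columns of $GU_i$, so the inclusion follows from

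$$\tilde g_{i+1}=\tilde g_i+y_i,\qquad E_{i+1}=E_i+(GU_i)A_iU_i^T.$$

(b) *$d_i\perp L_{i+1}$ for $i<n$.* We have

$$d_i^T[\,c,\ g_{i+1},\ E_{i+1}\,]=[\,d_i^Tc,\ \ d_i^Tg_{i+1},\ \ (H_{i+1}y_i-d_i)^T\,],$$

and the three blocks vanish by (2.4), (2.3) and (2.6) respectively.

(c) *$d_i\ne0$ for $i\le n$.* In the regular case $s_i^Tg_i<0$. For $i<n$ this is the strict Cauchy–Schwarz inequality $(c^TH_ig_i)^2<(c^TH_ic)(g_i^TH_ig_i)$, and for $i=n$ it is the inequality $g_n^TH_ng_n>0$. As $s_i^Tg_{i+1}=0$, we get $x_{i+1}\ne x_i$.

By (a) and (b), $d_i\perp L_j$ whenever $i<j\le n$. Since $L_j$ contains $c$, $Gd_j$ and the columns of $E_j$, this gives

$$d_i^Tc=0,\qquad d_i^TGd_j=0,\qquad H_jy_i=d_i.\tag{2.8}$$

In view of (c), the directions are nonzero and mutually conjugate, so $d_1,\dots,d_n$ is a basis. Finally, $g_{n+1}$ is a combination of $\tilde g_n$, $y_n$ and $c$, so it lies in $L_n$. It is therefore orthogonal to $d_1,\dots,d_{n-1}$, and by (2.3) also to $d_n$. Hence $g_{n+1}=0$. ∎

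The two observations use separate hypotheses. Part (a) needs only the form of the directions and updates, and it holds for arbitrary steplengths and arbitrary matrices $A_i$. Part (b) concerns iteration $i$ alone. Thus (2.8) holds for a given $i$ and all $i<j\le n$ as soon as (2.3) and (2.6) hold for that one $i$, provided the iteration is defined and the matrices are symmetric. For quadratic functions, related results on relaxed line searches and skipped updates can be found in [10] and [5].

## 3. QUASI-NEWTON METHODS WITH IMPERFECT LINE SEARCHES

The second class of methods in [7] is based on the methods without projections of [6]. It drops (2.3) and carries an auxiliary vector $u_i$. We keep the notation (2.2) and $E_i=GH_i-I$, take $n\ge2$ so that at least one update occurs, and put

$$v_i=d_i-H_iy_i.\tag{3.1}$$

**Theorem 3.1** (Lukšan [7]). *Let $F$ be an extended conic function, and let $s_1,\dots,s_{n-1}$ be given by (2.4), with arbitrary steplengths. Let $H_1$ be symmetric positive definite, let $u_1=H_1g_1/\sigma_1$, and for $1\le i<n$ let*

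$$H_{i+1}=H_i+V_iB_iV_i^T,\qquad V_i=[\,u_i,\ v_i\,],\tag{3.2}$$

$$u_{i+1}=(y_i^Tv_i)\,u_i-(y_i^Tu_i)\,v_i,\tag{3.3}$$

*with any symmetric $2\times2$ matrix $B_i$ for which $H_{i+1}$ is positive definite and (2.6) holds. Assume the regular case: $g_i$ is not parallel to $c$ and $v_i\ne0$ for $1\le i<n$. Then $s_1,\dots,s_{n-1}$ are linearly independent, and*

$$d_i^Tc=0,\qquad y_i^Tu_n=0,\qquad H_ny_i=d_i,\qquad 1\le i<n.\tag{3.4}$$

*If in addition $u_{n-1}$ is not parallel to $v_{n-1}$, then $u_n\neq0$.*

**Proof.** Let $M_i$ be the column space of $[\,u_i,\ E_i^T\,]$.

(a) *$M_{i+1}\subset M_i$.* Both columns of $V_i$ lie in $M_i$, because $v_i=-E_i^Td_i$. The inclusion follows from (3.3) and $E_{i+1}^T=E_i^T+V_iB_iV_i^TG$.

(b) *$y_i$ is orthogonal to $M_{i+1}$ but not to $M_i$.* We have

$$y_i^T[\,u_j,\ E_j^T\,]=[\,y_i^Tu_j,\ \ (H_jy_i-d_i)^TG\,].\tag{3.5}$$

For $j=i+1$ this vanishes by (3.3) and (2.6). For $j=i$ the second block is $-v_i^TG\ne0$.

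Thus, for $j<n$, the space $M_j^\perp$ contains $y_1,\dots,y_{j-1}$ but not $y_j$. The vectors $y_i=\alpha_iGs_i$, $i<n$, are therefore linearly independent, and so are the $s_i$. All these $y_i$ are orthogonal to $M_n$, so (3.5) with $j=n$ gives the last two relations in (3.4). The first follows from (2.4).

Finally, $V_iB_iV_i^Ty_i=v_i\neq0$ by (3.2) and (2.6). Hence $V_i^Ty_i\ne0$, and the coefficients in (3.3) are not both zero. Taking $i=n-1$ proves the last assertion. ∎

**Corollary 3.1** (Lukšan [7]). *Under the assumptions of Theorem 3.1, suppose that $u_n\ne0$. Define $s_n$ by formula (2.4) with $i=n$, and let $x_{n+1}=x_n+s_n$ and $x_{n+2}=x_{n+1}+\alpha u_n$, where $\alpha$ is such that $u_n^Tg_{n+2}=0$. Then $g_{n+2}=0$.*

**Proof.** By (2.1), $s_n=-H_n(\tilde g_n+\lambda c)$ for some scalar $\lambda$. For $i<n$, the relations (3.4) therefore give $y_i^Ts_n=-d_i^T\tilde g_n$ and

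$$d_i^Tg_{n+2}=\sigma_{n+2}\,\big(d_i^T\tilde g_n+y_i^Ts_n+\alpha\,y_i^Tu_n\big)=0.$$

The nonzero vector $u_n$ is conjugate to the independent vectors $d_1,\dots,d_{n-1}$, so it completes them to a basis. The gradient $g_{n+2}$ is orthogonal to this basis and hence vanishes. ∎
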